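\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Rademacher Type without Uniform Convexity:\\ Beyond the Square Root of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uniformly convex norm balls enjoy dimension-free generalization bounds because their dual norms have non-trivial Rademacher type. We measure how badly the converse fails in $\R^m$. If the dual norm has type $2$ with constant $T$, the ball is within a factor two of a strongly convex body with constant of order $1/(T\sqrt m)$. Our main result is that this square-root law fails for every type $q\in]1,2[$. For any $\beta<16/(30+q)$ and all large $m$, we construct a ball whose dual norm has type $q$, with a constant depending only on $(q,\beta)$, and which shatters a tree of depth $m^\beta$ with margin $1/20$. For any fixed power, all symmetric bodies within a factor two of this ball have uniform convexity constant $\mathcal{O}(m^{-\beta})$. The critical exponent is thus $1/2+\Theta(2-q)$; its exact value for $q<2$ remains open. In particular, there are linear classes with dimension-free generalization bounds on which every online algorithm has linear regret for polynomially more than $\sqrt m$ rounds. The proof rests on a dimension reduction that symmetrizes a tensor product over an error-correcting code.
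\end{abstract}

\maketitle

\section{Introduction}
Many guarantees in learning and optimization are derived from the curvature of a norm ball $\cC\subset\R^m$. Kerdreux, d'Aspremont and Pokutta \cite{KdP21} give a quantitative account of uniform convexity in this finite-dimensional setting. Extending \cite{KST09}, they show that linear predictors in an $(\alpha,p)$-uniformly convex ball generalize from $N$ samples at the rate $N^{-1/p}$, whatever the dimension \cite[Section 6.2]{KdP21}. Their proof only uses that the dual norm has Rademacher type $q$, with $1/p+1/q=1$. They point out that type is weaker than uniform convexity, by a theorem of James \cite{Jam78}.

James's theorem is infinite-dimensional, and does not say what is lost in $\R^m$, where every ball is close to a strongly convex one. The meaningful question concerns constants. \emph{If a ball in $\R^m$ has a dimension-free generalization bound, how much uniform convexity must it have?}

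\subsection*{Uniform Convexity and Trees}
Type is stable under small deformations of $\cC$ and curvature is not. We therefore write $\alpha_p(\cC)$ for the best uniform convexity constant of power $p$ among symmetric bodies lying between $\cC$ and $2\cC$. The classical obstruction to uniform convexity is a deep tree \cite{Enf72,Pis75}. If $\cC$ shatters a binary tree of depth $n$ with constant margin (Definition \ref{def:tree}), then $\alpha_p(\cC)=\mathcal{O}(1/n)$, and online learning on $\cC$ incurs linear regret for $n$ rounds. So we ask how deep a tree fits in dimension $m$ under a type assumption.

\subsection*{The Square-Root Barrier}
A tree with margin is compatible with non-trivial type only if the vector queried at a given level depends on the preceding path. A natural way to arrange this is to attach nearly orthogonal vectors to the nodes of each level. A typical level has $2^{\Omega(n)}$ nodes and thus needs $\Omega(n)$ coordinates \cite{Alo09}, so that the $n$ levels occupy $m\approx n^2$ coordinates. For type $2$, no construction can do better (Theorem \ref{th:upper}). We show that for any smaller type, polynomially many levels can share the same coordinates.

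\subsection*{Contributions}
Our main result is Theorem \ref{th:main}. For $q\in]1,2]$, $\beta<16/(30+q)$ and $m$ large, it provides a ball in $\R^m$ whose dual norm has a type $q$ constant independent of $m$, and which shatters a tree of depth at least $m^\beta$ with margin $1/20$. The exponent $16/(30+q)$ equals $1/2$ at $q=2$ and exceeds $1/2$ for every $q<2$.

In the other direction, Theorem \ref{th:upper} shows that type $q$ with constant $T$ implies $\alpha_2(\cC)\geq c\,(T^2m)^{-p/(p+2)}$. Hence the worst-case decay exponent $\beta^*(q)$ of $\alpha_p$, over balls with bounded type $q$ constant, satisfies
\[
\frac12+\frac{2-q}{64}\;\leq\;\beta^*(q)\;\leq\;\frac12+\frac{2-q}{2}
\]
(Corollary \ref{cor:exponent}). The square-root law holds if and only if $q=2$. We do not determine $\beta^*(q)$ exactly for $q<2$.

The mechanism can be seen on a small example. Suppose that $h$ consecutive levels store their signs $\omega_t$ against a common key $\varphi\in\{\pm1\}^{h\times h}$, which identifies the earlier part of the path. This takes the $h^3$ numbers $\omega_t\varphi_{jk}$. Store instead $\omega_t\varphi_{jk}+\omega_j\varphi_{tk}$, which is symmetric in $(t,j)$ and needs about half as many coordinates. Level $t$ now reads an interference $\omega_j\varphi_{tk}$ as large as its signal. However, this interference depends on only $2h$ bits, so a typical key is nearly orthogonal to \emph{all} of its possible values. Replacing the transposition by a group of partial swaps, indexed by a linear code, turns the factor two into a power of $h$.

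\subsection*{Related Works}
Non-reflexive spaces of type $2$ were constructed by James \cite{Jam78} and, by interpolation, by Pisier and Xu \cite{PX87}. Lemma \ref{lem:variation} is a variant of the Pisier--Xu theorem, for which we give a direct chaining proof. The standard tree of depth $n$ in their space uses $2^n$ coordinates, which gives a depth logarithmic in the dimension. The links between trees, martingales and uniformly convex renormings are due to James, Enflo and Pisier, see \cite{Enf72,Pis75}. They were carried over to online learning in \cite{SST11}. The depth of shattered trees is measured by the sequential fat-shattering dimension \cite{RST15}. For pairs of $\ell_p$ balls, it was recently shown to agree with the ordinary fat-shattering dimension up to logarithmic factors \cite{BGMM26}. In our examples, at a fixed scale, the first exceeds $m^\beta$ while the second stays bounded.

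Our dimension reduction borrows from coded caching \cite{MN14}, where one transmitted sum serves many users because each of them already knows the unwanted terms. Here the unwanted terms are not known, but have low entropy. Exchanging coordinates along the words of a code comes from the Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{AMS12}, which were connected to caching in \cite{STD17}. The proof of Theorem \ref{th:upper} combines Maurey's sampling argument, the duality of metric entropy \cite{AMSz04}, and the bound on relative entropy through coverings used in \cite{YB99}.

\subsection*{Outline}
Section \ref{sec:prelim} collects definitions and standard facts. Section \ref{sec:tools} develops tools for building norms of type $2$ on random trees. We prove Theorem \ref{th:main} in Section \ref{sec:main} and Theorem \ref{th:upper} in Section \ref{sec:upper}. Section \ref{sec:applications} draws the consequences for uniform convexity and for learning.

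\subsection*{Notations}
A \emph{ball} is a centrally symmetric compact convex set $\cC$ with nonempty interior. Its gauge is $\|\cdot\|_{\cC}$ and its polar is $\cC^\circ$. We write $|\cdot|$ for Euclidean and Frobenius norms, $|\cdot|_{\rm op}$ for the operator norm and $B_2$ for the Euclidean unit ball. Throughout, $q\in]1,2]$ and $1/p+1/q=1$. The $\epsilon_i$ are independent random signs, the $\xi_i$ are independent standard Gaussian variables, and all Gaussian vectors are centered. For a real random variable, $\|Y\|_{L_s}=(\E|Y|^s)^{1/s}$. The letter $c$ denotes positive absolute constants and $c_\tau$ constants depending only on $\tau$; both may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Uniform Convexity]\label{def:UC}
Let $r\geq2$. A ball $\cC$ is $(\alpha,r)$-uniformly convex if for all $x,y\in\cC$,
\[
\|(x+y)/2\|_{\cC}\leq 1-\alpha\|x-y\|_{\cC}^r .
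\]
We let $\alpha_r(\cC)$ be the supremum of those $\alpha$ for which some $(\alpha,r)$-uniformly convex ball $\cC'$ satisfies $\cC\subset\cC'\subset2\cC$.
\end{definition}
See \cite[Theorem 4.1]{KdP21} for equivalent forms, in terms of the modulus of convexity or of scaling inequalities.

\begin{definition}[Type]\label{def:type}
A norm has type $q$ with constant $T$ if $(\E\|\sum_i\epsilon_id_i\|^q)^{1/q}\leq T(\sum_i\|d_i\|^q)^{1/q}$ for all finite families $(d_i)$. We write $T_q(\cC)$ for the best such constant for the dual norm $\|\cdot\|_{\cC^\circ}$. \emph{Gaussian type $2$} is defined in the same way, with $q=2$ and $\xi_i$ in place of $\epsilon_i$.
\end{definition}
By Jensen's inequality, Gaussian type $2$ with constant $T$ implies type $2$ with constant $\sqrt{\pi/2}\,T$.

\begin{definition}[Shattered Tree]\label{def:tree}
A ball $\cC$ shatters a tree of depth $n$ with margin $\gamma>0$ if there are points $d_v\in\cC^\circ$, indexed by the sign sequences $v$ of length less than $n$, and points $x_\omega\in\cC$, $\omega\in\{\pm1\}^n$, such that
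\[
\omega_t\,\langle x_\omega;d_{(\omega_1,\dots,\omega_{t-1})}\rangle\geq\gamma\qquad\text{for all }\omega\text{ and }t\leq n.
\]
\end{definition}

The following obstruction is classical.

\begin{lemma}[Trees Prevent Uniform Convexity]\label{lem:obstruction}
If $\cC$ shatters a tree of depth $n$ with margin $\gamma$, then $\alpha_r(\cC)\leq\gamma^{-r}/n$ for all $r\geq2$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:obstruction}]
Let $x_v$ be the average of the $x_\omega$ over the leaves below $v$. Then $x_v=(x_{v+}+x_{v-})/2$ and $\langle x_{v+}-x_{v-};d_v\rangle\geq2\gamma$. Let $\cC\subset\cC'\subset2\cC$ be $(\alpha,r)$-uniformly convex, so that $\|x_{v+}-x_{v-}\|_{\cC'}\geq\gamma$. With $\lambda=\max_\pm\|x_{v\pm}\|_{\cC'}\in]0,1]$, we get $\|x_v\|_{\cC'}\leq\lambda(1-\alpha(\gamma/\lambda)^r)\leq\lambda-\alpha\gamma^r$. Following the child of larger norm from the root to a leaf yields $n\alpha\gamma^r\leq1$.
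\end{proof}

We use three standard probabilistic estimates. For a vector $\epsilon$ of independent signs, a vector $y$, a matrix $M$ and $t>0$, we have \cite[Theorems 2.8 and 6.10]{BLM13}
\begin{align}
\Prob\big(|\langle y;\epsilon\rangle|>t\big)&\leq2\exp\big(-t^2/(2|y|^2)\big),\label{eq:hoeffding}\\
\Prob\big(|M\epsilon|>|M|+t\big)&\leq\exp\big(-t^2/(8|M|_{\rm op}^2)\big).\label{eq:concentration}
\end{align}
If $Y$ is a seminorm of a Gaussian vector, then $\|Y\|_{L_s}\leq c\sqrt s\,\|Y\|_{L_2}$ for $s\geq2$ \cite[Corollary 3.2]{LT91}. Hence, for $L$ such variables, not necessarily independent,
\begin{equation}\label{eq:moments}
\big\|\max_{i\leq L}Y_i\big\|_{L_2}\leq\Big\|\Big(\sum_{i\leq L}Y_i^s\Big)^{1/s}\Big\|_{L_2}\leq c\sqrt s\,L^{1/s}\max_{i\leq L}\|Y_i\|_{L_2}.
\end{equation}
Finally, we recall how type behaves under interpolation.

\begin{lemma}[Interpolation]\label{lem:interpolation}
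Let $M_0\leq M_1$ be norms on a finite-dimensional real space, where $M_1$ has type $2$ with constant $T$. Then there is a norm of type $q$ with constant $2T$ such that $M_0\leq\|\cdot\|\leq M_0^{1-2/p}M_1^{2/p}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:interpolation}]
For $q=2$, take $M_1$. Otherwise, complexify both norms by $M_j(x+iy)=\max_tM_j(x\cos t+y\sin t)$, and take the complex interpolation norm of parameter $\theta=2/p$, restricted to real vectors. The two inequalities are standard. The map $(d_i)\mapsto\sum\epsilon_id_i$ has norm at most $1$ from $\ell_1(M_0)$ to $L_1(M_0)$, and at most $2T$ from $\ell_2(M_1)$ to $L_2(M_1)$. Since $1/q=(1-\theta)+\theta/2$, the type bound follows from \cite[Theorems 4.1.2 and 5.1.2]{BL76}.
\end{proof}

\section{Norms of Type 2 on Random Trees}\label{sec:tools}
To shatter a tree, we need a norm that dominates a maximum over exponentially many leaves. This section shows how to do so while keeping a bounded type $2$ constant. Let $\Omega$ be a finite totally ordered set and $\cH$ a finite-dimensional Euclidean space. For $f:\Omega\to\cH$, write $\|f\|_\infty=\max_\omega|f(\omega)|$.

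\subsection{A Variation Norm}
Add a least element $\bot$ to $\Omega$ and set $f(\bot)=0$. For $j\geq0$ and $\tau\in]0,1/4]$, define
\[
Q_j(f)^2\triangleq2^{-j}\max\sum_{k=1}^{2^j}|f(t_k)-f(s_k)|^2,\qquad\|f\|_\tau^2\triangleq\sum_{j\geq0}4^{\tau j}Q_j(f)^2,
\]
where the maximum is over $s_1\leq t_1\leq s_2\leq\dots\leq t_{2^j}$ in $\Omega\cup\{\bot\}$. Splitting a family of pairs into two halves shows that $Q_{j+1}\leq Q_j$.

\begin{lemma}[Variation Norm]\label{lem:variation}
The following hold for all $\Omega$ and $\cH$.
\begin{enumerate}[label=(\alph*)]
\item $\|f\|_\infty\leq\|f\|_\tau$, and $\|f\circ P\|_\tau\leq\|f\|_\tau$ for every nondecreasing $P:\Omega\to\Omega$.\label{itm:monotone}
\item If $f$ is constant on each of $L$ intervals partitioning $\Omega$, then $\|f\|_\tau\leq c_\tau L^\tau\|f\|_\infty$. If $L\leq4$, then $\|f\|_\tau\leq8\|f\|_\infty$.\label{itm:step}
\item $\|\cdot\|_\tau$ has Gaussian type $2$ with constant $c_\tau$.\label{itm:type}
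\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:variation}]
Item \ref{itm:monotone} follows from the definition. In \ref{itm:step}, at most $L$ pairs contribute to $Q_j$, so $Q_j(f)^2\leq4\|f\|_\infty^2\min\{1,L2^{-j}\}$. Summing over $j$ gives both bounds.

For \ref{itm:type}, let $G=\sum_l\xi_lf_l$, $\sigma(s,t)^2=\sum_l|f_l(t)-f_l(s)|^2$ and $e_j^2=\sum_lQ_j(f_l)^2$. Fix $j$. Starting from $t_0=\bot$, let $t_k$ be the first $t>t_{k-1}$ with $\sigma(t_{k-1},t)>e_j$, as long as one exists. If $t_{2^j}$ were defined, we would have
\[
2^je_j^2<\sum_{k=1}^{2^j}\sigma(t_{k-1},t_k)^2\leq2^je_j^2.
\]
So at most $2^j$ points are selected. Let $P_j(t)$ be the last selected point not exceeding $t$. Then $\sigma(t,P_j(t))\leq e_j$. We have $G\circ P_0=0$, and $G\circ P_j=G$ for large $j$ because $e_j\to0$. Thus $G=\sum_{i\geq0}D_i$ with $D_i=G\circ P_{i+1}-G\circ P_i$.

The function $D_i$ is constant on each of at most $3\cdot2^i$ intervals. Its values $\zeta_k$ on these are Gaussian vectors with $(\E|\zeta_k|^2)^{1/2}\leq2e_i$. Among the pairs that contribute to $Q_j(D_i)$, each interval contains at most one left endpoint and one right endpoint. For $s\geq2$, H\"older's inequality and \eqref{eq:moments} therefore give
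\[
Q_j(D_i)\leq2\Big(2^{-j}\sum_k|\zeta_k|^s\Big)^{1/s},\qquad\|Q_j(D_i)\|_{L_2}\leq c\sqrt s\,2^{(i-j)/s}e_i .
\]
Taking $s=2$ for $i<j$ and $s=2/\tau$ for $i\geq j$, we obtain
\[
2^{\tau j}\|Q_j(G)\|_{L_2}\leq c_\tau\sum_{i\geq0}2^{-\tau|i-j|/2}\,2^{\tau i}e_i .
\]
By Young's convolution inequality, $\E\|G\|_\tau^2\leq c_\tau\sum_i4^{\tau i}e_i^2=c_\tau\sum_l\|f_l\|_\tau^2$.
\end{proof}

\subsection{Regular Maps}
Given a partition of $\Omega$ into intervals, the \emph{oscillation} of $f$ is the maximum of $|f(\omega)-f(\omega')|$ over $\omega,\omega'$ in a common interval.

\begin{definition}[Regular Map]\label{def:regular}
Let $(X,N)$ be a finite-dimensional normed space. A linear map $\pi:X\to\cH^\Omega$ is $L$-regular if for every Gaussian vector $G$ in $X$ there is a deterministic partition of $\Omega$ into at most $L$ intervals for which the oscillation of $\pi G$ has $L_2$ norm at most $7\|N(G)\|_{L_2}$.
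\end{definition}

\begin{lemma}[Renorming]\label{lem:renorming}
Assume that $N$ has Gaussian type $2$ with constant $T$ and that $\pi$ is $L$-regular. Let $\Lambda=L^{2\tau}$ and
\begin{equation}\label{eq:renorming}
N'(z)\triangleq\Lambda N(z)+\inf_{f:\Omega\to\cH}\big\{\|f\|_\tau+\Lambda\|\pi z-f\|_\infty\big\}.
\end{equation}
Then $N'(z)\geq\|\pi z\|_\infty$, and $N'$ has Gaussian type $2$ with constant $c_\tau T$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:renorming}]
The lower bound follows from Lemma \ref{lem:variation} \ref{itm:monotone}. Let $G=\sum_l\xi_lz_l$ and write $\pi z_l=f_l+b_l$, where $f_l$ attains the infimum in \eqref{eq:renorming}. Take the partition associated with $G$, and let $P$ send each interval to its first point. In the infimum defining $N'(G)$, choose
\[
f=(\pi G)\circ P=\Big(\sum_l\xi_lf_l\Big)\circ P+\Big(\sum_l\xi_lb_l\Big)\circ P.
\]
By Lemma \ref{lem:variation} \ref{itm:monotone} and \ref{itm:type}, the norm $\|\cdot\|_\tau$ of the first term is at most $c_\tau(\sum_l\|f_l\|_\tau^2)^{1/2}$ in $L_2$. By \ref{itm:step} and \eqref{eq:moments} with $s=1/\tau$, that of the second is at most $c_\tau L^{2\tau}(\sum_l\|b_l\|_\infty^2)^{1/2}$ in $L_2$. By regularity, $\Lambda N(G)+\Lambda\|\pi G-f\|_\infty$ is at most $8\Lambda T(\sum_lN(z_l)^2)^{1/2}$ in $L_2$. Each of these three bounds is at most $c_\tau T(\sum_lN'(z_l)^2)^{1/2}$.
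\end{proof}

\subsection{Random Trees}
Consider a finite rooted tree with a linear map $X\to\cH$ on each edge. A \emph{segment} $S$ is the path from a node, its \emph{top}, to a leaf below it. Write $A_S$ for the sum of the maps along $S$, which is zero if the top is a leaf. The next lemma says that when the maps are random, every Gaussian vector is controlled outside a small subtree. The subtree depends on the law of the vector, but not on its realization.

\begin{lemma}[Small Exceptional Subtree]\label{lem:subtree}
Let $n,D$ be integers with $\max\{n,30\}\leq D\leq2^n$, and let $(X,N)$ have dimension at most $D$. Consider a tree of depth at most $n$ with at most $2^n$ leaves, carrying random maps. Assume that
\begin{enumerate}[label=(\roman*)]
\item the families of maps on the edges leaving distinct nodes are independent;
\item every edge map $A$ satisfies $|Az|\leq D\,N(z)$ for all $z$;
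\item $\Prob(|A_Sz|>N(z))\leq e^{-6n}$ for every $z\in X$ and every segment $S$.
\end{enumerate}
Then the following holds with probability at least $9/10$. For every Gaussian vector $G$ in $X$, there is a set $V$ of at most $D^4$ internal nodes, closed under taking ancestors, such that
\[
\big\|\max\{|A_SG|~:~\text{the top of $S$ is not in }V\}\big\|_{L_2}\leq3\|N(G)\|_{L_2}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:subtree}]
Write $G=B\xi$ with $B:\R^D\to X$ linear. The quantity $\|N(B\xi)\|_{L_2}$ is a norm on a space of dimension at most $D^2$. Its unit ball contains a $D^{-2}$-net of cardinality at most $(3D^2)^{D^2}$.

Fix $B$ in the net. Call a segment $S$ \emph{bad} if
\[
\E_\xi\big(|A_SB\xi|-N(B\xi)\big)_+^2>4^{-n}.
\]
Since $|A_Sz|\leq D^2N(z)$, the mean of the left-hand side over the maps is at most $D^4e^{-6n}$. So $S$ is bad with probability at most $4^nD^4e^{-6n}\leq6^{-n}$. Call segments \emph{disjoint} if they share no internal node; disjoint segments are bad independently. There are at most $4^n$ segments, so $D^3$ disjoint bad segments exist with probability at most $(2/3)^{D^3}$. As $(3D^2)^{D^2}(2/3)^{D^3}\leq1/10$, with probability at least $9/10$ this happens for no $B$ in the net.

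On this event, take for each $B$ in the net a maximal disjoint family of bad segments. Let $V$ consist of the internal nodes above their leaves, so that $|V|\leq nD^3\leq D^4$. A segment whose top is not in $V$ avoids $V$, hence is not bad by maximality. The maximum of $|A_SB\xi|$ over these segments is at most
\[
N(B\xi)+\Big(\sum_{S\text{ not bad}}\big(|A_SB\xi|-N(B\xi)\big)_+^2\Big)^{1/2},
\]
whose $L_2$ norm is at most $2$. For a general $B$ of norm one, use the set $V$ of the nearest net point. This adds at most $D^2\cdot D^{-2}=1$ to the bound.
\end{proof}

\section{Deep Trees in Low Dimension}\label{sec:main}

\begin{theorem}[Trees Beyond the Square Root]\label{th:main}
Let $q\in]1,2]$ and $0<\beta<16/(30+q)$. There is $T=T(q,\beta)$ such that, for all sufficiently large $m$, some ball $\cC\subset\R^m$ satisfies $T_q(\cC)\leq T$ and shatters a tree of depth at least $m^\beta$ with margin $1/20$. In particular,
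\[
\alpha_r(\cC)\leq20^r\,m^{-\beta}\qquad\text{for all }r\geq2.
\]
\end{theorem}

We first build a tree in a large space of type $2$. We then move its vectors into a subspace of much smaller dimension. The displacements may be large in the type $2$ norm, but they are almost invisible to the leaves, and so they are small in an interpolated norm of type $q$.

Fix $\eta\in]0,1/8[$ with $\beta<16(1-\eta)/(30+q)$, and set $\tau=\eta/216$. Let $h=2^\ell$ be sufficiently large in terms of $\eta$. The tree consists of $K$ \emph{epochs} of $h$ levels each, and we set
\[
K=\lfloor h^{1-2\eta}\rfloor,\qquad n=Kh,\qquad L=h^{36},\qquad\Lambda=L^{2\tau}=h^{\eta/3}.
\]
Let $R$ be the largest power of two not exceeding $\max\{1,81^{-2}h^{(2-q)/8}\}$. In particular $R\leq h^{1/8}$. Sign sequences are ordered lexicographically. A \emph{bounded} constant is one that depends on $\eta$ only.

\subsection{Symmetrization over a Code}
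Identify the levels $\{1,\dots,h\}$ of an epoch with $\mathbb{F}_2^\ell$, and let $I=\mathbb{F}_2^\ell\times\{1,\dots,h\}$. Let $Z$ be the space of real arrays $z(t,j,k)$ with $t\in\mathbb{F}_2^\ell$ and $(j,k)\in I$; it has dimension $h^3$. We call $z_t=z(t,\cdot,\cdot)\in\R^I$ a \emph{row}, $z(\cdot,j,k)$ a \emph{column} and $z(\cdot,\cdot,k)$ a \emph{slice}.

There is a linear code $\Gamma\subset\mathbb{F}_2^\ell$ with $R$ words, whose nonzero words have weight at least $\ell/4$. Indeed, a random linear map $\mathbb{F}_2^{\log_2R}\to\mathbb{F}_2^\ell$ sends a given nonzero vector to a word of weight less than $\ell/4$ with probability at most $e^{-\ell/8}<1/R$.

A word $\kappa\in\Gamma$ acts on $(t,j,k)$ by exchanging the bits of $t$ and $j$ on the support of $\kappa$. This is a group action, and it preserves $t+j$ and $k$. It induces an orthogonal action $z\mapsto\kappa z$ on $Z$. Let $W\subset Z$ be the subspace of invariant arrays. For $s\in\mathbb{F}_2^\ell$ and $\psi\in\{\pm1\}^I$, let $u(s,\psi)\in Z$ have row $s$ equal to $\psi/h$ and all other rows zero. This is a Euclidean unit vector. Define its \emph{residual}
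\[
b(s,\psi)\triangleq\sum_{\kappa\in\Gamma\setminus\{0\}}\kappa\,u(s,\psi),\qquad\text{so that}\qquad u(s,\psi)+b(s,\psi)\in W.
\]

\begin{lemma}[Symmetrization]\label{lem:code}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item $\dim W\leq2h^3/R$.\label{itm:dim}
\item For $\kappa\neq0$, the array $\kappa\,u(s,\psi)$ is supported on a set of at most $h^{7/4}$ columns, which depends only on $(s,\kappa)$.\label{itm:columns}
\item Every slice of $b(s,\psi)$ has Euclidean norm at most $\sqrt{2R/h}$.\label{itm:slices}
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:code}]
Given $\kappa\neq0$ and $s$, at most $h^{3/4}$ words $j$ agree with $s$ on the support of $\kappa$. All three items follow from this count.

\ref{itm:dim} The word $\kappa$ fixes $(t,j,k)$ exactly when $t$ and $j$ agree on its support. By Burnside's lemma, the number of orbits is at most $(h^3/R)(1+Rh^{-1/4})\leq2h^3/R$.

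\ref{itm:columns} If $(t,j,k)$ is the image of some $(s,j',k)$ under $\kappa$, then $j$ agrees with $s$ on the support of $\kappa$.

\ref{itm:slices} Let $y$ be a slice of $u(s,\psi)$, so that $|y|^2=1/h$. For $\kappa\neq0$, the image of $(s,j,k)$ lies in row $s$ only if $j$ agrees with $s$ on the support of $\kappa$. Hence $|\langle y;\kappa y\rangle|\leq h^{3/4}/h^2$. Since $\langle\kappa y;\kappa'y\rangle=\langle y;(\kappa+\kappa')y\rangle$, we get $|\sum_{\kappa\neq0}\kappa y|^2\leq R/h+R^2h^{-5/4}\leq2R/h$.
\end{proof}

\subsection{One Epoch}
Attach a vector $g_w\in\{\pm1\}^I$ to each sign sequence $w$ of length less than $h$. With $\odot$ the entrywise product, define for $z\in Z$ and $\omega\in\{\pm1\}^h$
\[
Fz(\omega)\triangleq\sum_{t=1}^h\omega_t\;g_{(\omega_1,\dots,\omega_{t-1})}\odot z_t\;\in\R^I .
\]
We equip $Z$ with the norm
\[
N_0(z)\triangleq|z|+7\sqrt h\,\Big(\sum_{(j,k)\in I}|z(\cdot,j,k)|^{6/\eta}\Big)^{\eta/6}.
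\]
Its Gaussian type $2$ constant is bounded, since that of $\ell_s(\ell_2)$ is at most $c\sqrt s$ for $s\geq2$. As $|I|^{\eta/6}=\Lambda$,
\begin{equation}\label{eq:N0}
|z|+7\sqrt h\max_{j,k}|z(\cdot,j,k)|\;\leq\; N_0(z)\;\leq\;|z|+7\Lambda\sqrt h\max_{j,k}|z(\cdot,j,k)|.
\end{equation}

\begin{lemma}[One Epoch]\label{lem:epoch}
The vectors $g_w$ can be chosen so that the following hold.
\begin{enumerate}[label=(\alph*)]
\item $|\langle g_w;g_{w'}\rangle|\leq2h^{2-\eta}$ for $w\neq w'$.\label{itm:inner_orth}
\item $F$ is $L$-regular on $(Z,N_0)$.\label{itm:inner_regular}
\item For every $\varphi\in\{\pm1\}^I$ and every Gaussian vector $G$ in $Z$, there is a partition of $\{\pm1\}^h$ into at most $h^{16}+1$ intervals for which the oscillation of $\omega\mapsto h^{-1}\langle\varphi;FG(\omega)\rangle$ has $L_2$ norm at most $24h^{-1/2}(\E|G|^2)^{1/2}$.\label{itm:inner_scalar}
\end{enumerate}
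\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:epoch}]
Draw the $g_w$ independently and uniformly. By \eqref{eq:hoeffding}, item \ref{itm:inner_orth} fails with probability at most $4^h\cdot2\exp(-2h^{2-2\eta})$, which tends to zero.

For \ref{itm:inner_regular}, put the maps $z\mapsto\pm g_w\odot z_t$ on the two edges leaving a node $w$ of length $t-1$. For fixed $z$ and $S$, the vector $A_Sz$ is a linear function of independent signs. Its matrix has Frobenius norm at most $|z|$. Distinct output coordinates use distinct signs, so its operator norm is at most $\max_{j,k}|z(\cdot,j,k)|$. By \eqref{eq:concentration} and \eqref{eq:N0}, $\Prob(|A_Sz|>N_0(z))\leq e^{-49h/8}$. Lemma \ref{lem:subtree} thus applies, with $h$ in place of $n$ and $D=h^4$. Given $G$ and its set $V$, the maximal subtrees with root outside $V$ cut the leaves into $|V|+1\leq h^{16}+1$ intervals. The oscillation of $FG$ on these has $L_2$ norm at most $6\|N_0(G)\|_{L_2}$.

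For \ref{itm:inner_scalar}, replacing each row $G_t$ by $\varphi\odot G_t$ reduces the claim to $\varphi=(1,\dots,1)$. Repeat the previous argument with the maps $z\mapsto\pm h^{-1}\langle g_w;z_t\rangle$ and the norm $4h^{-1/2}|z|$. Here \eqref{eq:hoeffding} gives the tail bound $2e^{-8h}\leq e^{-6h}$.

The three failure probabilities add up to less than one.
\end{proof}

Fix such vectors $g_w$. Let $N_1$ be the norm \eqref{eq:renorming} associated with $N_0$ and $F$. Its Gaussian type $2$ constant is bounded, and
\begin{equation}\label{eq:N1}
\max\{|z|,\|Fz\|_\infty\}\leq N_1(z)\leq\Lambda\big(N_0(z)+\|Fz\|_\infty\big).
\end{equation}

\subsection{Keys}
A \emph{key} is a vector $\varphi\in\{\pm1\}^I$. For a node $w$ of length $s-1$, write
\[
u_{w,\varphi}=u(s,g_w\odot\varphi),\qquad b_{w,\varphi}=b(s,g_w\odot\varphi).
\]
Call $\varphi$ \emph{good} if for all $w$, all $\omega\in\{\pm1\}^h$ and \emph{all} keys $\varphi'$,
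\begin{equation}\label{eq:good}
h^{-1}|\langle\varphi';Fb_{w,\varphi}(\omega)\rangle|\leq2Rh^{-1/8}\qquad\text{and}\qquad|Fb_{w,\varphi}(\omega)|\leq8\sqrt R .
\end{equation}
The next lemma is where the low entropy of the interference is used.

\begin{lemma}[Good Keys]\label{lem:keys}
At least half of the keys are good. For every good key $\varphi$ and every $w$,
\[
N_1(u_{w,\varphi})\leq3\Lambda\qquad\text{and}\qquad N_1(b_{w,\varphi})\leq20\Lambda^2\sqrt R .
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:keys}]
Draw $\varphi$ uniformly. For fixed $(w,\omega,\varphi')$ and $\kappa\neq0$, the quantity $h^{-1}\langle\varphi';F(\kappa u_{w,\varphi})(\omega)\rangle$ is a linear form in $\varphi$ whose $h^2$ coefficients all equal $\pm h^{-2}$. By \eqref{eq:hoeffding}, its absolute value exceeds $2h^{-1/8}$ with probability at most $2\exp(-2h^{7/4})$. By Lemma \ref{lem:code} \ref{itm:columns}, this form depends on $\varphi'$ through at most $h^{7/4}$ prescribed coordinates. There are therefore at most $4^hR\,2^{h^{7/4}}$ distinct forms. A union bound and a sum over $\kappa$ show that the first inequality in \eqref{eq:good} fails with probability tending to zero.

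For the second inequality, recall that the action preserves $t+j$. Hence
\[
b(s,\psi)(t,j,k)=h^{-1}\mu_s(t,j)\,\psi(s+t+j,k),
\]
where the integers $\mu_s(t,j)$ do not depend on $\psi$. For fixed $(w,\omega)$, it follows that $Fb_{w,\varphi}(\omega)=M\varphi$, where $M$ is block diagonal with one block for each $k$. Since $t\mapsto s+t+j$ is injective, the entries of a block are the numbers $\pm\mu_s(t,j)/h$. So the Frobenius norm of a block is the norm of a slice of $b_{w,\varphi}$. Lemma \ref{lem:code} \ref{itm:slices} gives $|M|\leq\sqrt{2R}$ and $|M|_{\rm op}\leq\sqrt{2R/h}$. By \eqref{eq:concentration}, $\Prob(|M\varphi|>8\sqrt R)\leq e^{-9h/4}$, and there are at most $4^h$ pairs $(w,\omega)$. This proves the first claim.

By \eqref{eq:N0}, $N_0(u_{w,\varphi})\leq1+7\Lambda h^{-1/2}\leq2$, while $\|Fu_{w,\varphi}\|_\infty=1$. Each column lies in a slice, so $N_0(b_{w,\varphi})\leq(1+7\Lambda)\sqrt{2R}\leq12\Lambda\sqrt R$. We conclude with \eqref{eq:N1} and \eqref{eq:good}.
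\end{proof}

\subsection{The Full Tree}
Write a leaf $\omega\in\{\pm1\}^n$ as $(\omega^1,\dots,\omega^K)$ with $\omega^e\in\{\pm1\}^h$. A \emph{history} of epoch $e$ is a sequence $H=(\omega^1,\dots,\omega^{e-1})$. Attach a good key $\varphi_H$ to each history. On $X=Z^K$, whose elements we write $z=(z^1,\dots,z^K)$, define
\[
\pi z(\omega)\triangleq\sum_{e=1}^Kh^{-1}\big\langle\varphi_{(\omega^1,\dots,\omega^{e-1})};Fz^e(\omega^e)\big\rangle,\qquad N_2(z)\triangleq4h^{-\eta}\Big(\sum_{e=1}^KN_1(z^e)^2\Big)^{1/2}.
\]
The Gaussian type $2$ constant of $N_2$ is bounded.

An internal node of the binary tree of depth $n$ is a pair $v=(H,w)$, with $H$ a history of some epoch $e$ and $w$ of length less than $h$. Let $u_v,b_v\in X$ have components $u_{w,\varphi_H}$ and $b_{w,\varphi_H}$ in position $e$, and zero elsewhere. Let $\chi_v$ be the Haar function of $v$. It equals $+1$ on the leaves below $v+$, $-1$ on those below $v-$, and $0$ on the others.

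\begin{lemma}[Full Tree]\label{lem:full}
The good keys $\varphi_H$ can be chosen so that
\begin{enumerate}[label=(\alph*)]
\item $\|\pi u_v-\chi_v\|_\infty\leq2h^{-\eta}$ for every $v$, and $\pi u_v=\chi_v$ on the leaves below $v$;\label{itm:haar}
\item $\pi$ is $L$-regular on $(X,N_2)$.\label{itm:outer_regular}
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:full}]
Draw the $\varphi_H$ independently and uniformly among good keys. Each has density at most $2$ with respect to the uniform law.

\ref{itm:haar} Let $v=(H,w)$, and let $(H',w')$ be the ancestor of $\omega$ at the same depth. If the two nodes coincide, then $\pi u_v(\omega)=\chi_v(\omega)$. Otherwise $\chi_v(\omega)=0$ and
\[
|\pi u_v(\omega)|=h^{-2}|\langle g_w\odot\varphi_H;g_{w'}\odot\varphi_{H'}\rangle|.
\]
If $H=H'$, this is at most $2h^{-\eta}$ by Lemma \ref{lem:epoch} \ref{itm:inner_orth}. If $H\neq H'$, it exceeds $2h^{-\eta}$ with probability at most $4\exp(-2h^{2-2\eta})\leq4e^{-2n}$, by \eqref{eq:hoeffding}. There are at most $4^n$ pairs of nodes, so \ref{itm:haar} fails with probability tending to zero.

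\ref{itm:outer_regular} View the histories as the internal nodes of a tree of depth $K$ in which each node has $2^h$ children. On the edge from $H$ to $(H,\omega^e)$, put the map $z\mapsto h^{-1}\langle\varphi_H;Fz^e(\omega^e)\rangle$. A segment involves at most $K$ keys, so \eqref{eq:hoeffding} and \eqref{eq:N1} give
\[
\Prob\big(|A_Sz|>N_2(z)\big)\leq2^K\cdot2\exp(-8h^{2-2\eta})\leq e^{-6n}.
\]
Lemma \ref{lem:subtree} applies with $D=h^4$. Fix keys for which both its conclusion and \ref{itm:haar} hold.

Let $G$ be a Gaussian vector in $X$, and let $V$ be the resulting set of histories, with the root added if necessary. For each $H\in V$, of epoch $e$, apply Lemma \ref{lem:epoch} \ref{itm:inner_scalar} to $\varphi_H$ and $G^e$. This partitions the children of $H$ into at most $h^{16}+1$ intervals $J$. Let $Y_H$ be the corresponding oscillation. Since $N_2\geq4h^{-\eta}|\cdot|$, inequality \eqref{eq:moments} with $s=\log h$ gives
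\[
\big\|\max_{H\in V}Y_H\big\|_{L_2}\leq c\sqrt{\log h}\;h^{-1/2}(\E|G|^2)^{1/2}\leq\|N_2(G)\|_{L_2}.
\]
For each pair $(H,J)$, the leaves descending from $J$ form an interval of $\{\pm1\}^n$. Cutting at the endpoints of all these intervals leaves at most $2(h^{16}+1)^2+1\leq L$ pieces. Two leaves in the same piece have the same last ancestor $H\in V$, and descend from the same $J$. The values of $\pi G$ at these leaves thus differ by at most $Y_H$ plus the contributions of two segments with tops outside $V$. The oscillation of $\pi G$ has $L_2$ norm at most $(1+2\cdot3)\|N_2(G)\|_{L_2}$.
\end{proof}

\subsection{Interpolation and Restriction}
\begin{proof}[Proof of Theorem \ref{th:main}]
Let $N_3$ be the norm \eqref{eq:renorming} associated with $N_2$ and $\pi$. Its type $2$ constant is bounded, and $N_3(z)\geq\|\pi z\|_\infty$. Recall that $h^{-\eta}=\Lambda^{-3}$. Choose $f=\chi_v$ in \eqref{eq:renorming}. Lemmas \ref{lem:variation} \ref{itm:step}, \ref{lem:keys} and \ref{lem:full} give
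\[
N_3(u_v)\leq\Lambda\cdot4h^{-\eta}\cdot3\Lambda+8+2\Lambda h^{-\eta}\leq9 .
\]
By \eqref{eq:good}, $\|\pi b_v\|_\infty\leq2Rh^{-1/8}$. Choosing $f=0$, and using $R\leq h^{1/8}$ and $\Lambda\leq h^{1/24}$, we get
\[
N_3(b_v)\leq\Lambda\cdot4h^{-\eta}\cdot20\Lambda^2\sqrt R+2\Lambda Rh^{-1/8}\leq81\sqrt R .
\]

Apply Lemma \ref{lem:interpolation} to $M_0(z)=\max\{\|\pi z\|_\infty,N_3(z)/h\}$ and $M_1=N_3$. We obtain a norm $\|\cdot\|$ on $X$ with bounded type $q$ constant, such that $\|\pi z\|_\infty\leq\|z\|\leq N_3(z)$. If $R=1$, then $b_v=0$. Otherwise $R\leq81^{-2}h^{(2-q)/8}$, and since $1-2/p=(2-q)/q$,
\[
\|b_v\|\leq\big(2Rh^{-1/8}\big)^{1-2/p}\big(81\sqrt R\big)^{2/p}\leq81\big(Rh^{-(2-q)/8}\big)^{1/q}\leq1 .
\]
In both cases $\|u_v+b_v\|\leq10$ and $\|\pi b_v\|_\infty\leq1/2$.

Now restrict $\|\cdot\|$ to the subspace $W^K$, which does not increase the type constant. Let $\cC^\circ$ be the unit ball of this restriction and $\cC$ its polar. Then $d_v=(u_v+b_v)/10$ belongs to $\cC^\circ$, and the linear form $x_\omega:z\mapsto\pi z(\omega)$ belongs to $\cC$. If $v=(\omega_1,\dots,\omega_{t-1})$, then
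\[
\omega_t\langle x_\omega;d_v\rangle\geq\big(1-\|\pi b_v\|_\infty\big)/10\geq1/20 .
\]
So $\cC$ shatters a tree of depth $n\geq h^{2-2\eta}/2$ with margin $1/20$. By Lemma \ref{lem:code} \ref{itm:dim}, its dimension is at most
\[
2Kh^3/R\leq4\cdot81^2\,h^{(30+q)/8}.
\]

Given a large $m$, take the largest power of two $h$ for which this last quantity is at most $m$. Then $n\geq c\,m^{16(1-\eta)/(30+q)}\geq m^\beta$. To reach dimension exactly $m$, take the $\ell_q$ sum of $(W^K,\|\cdot\|)$ with a Euclidean space. This preserves the tree and the type $q$ bound. The estimate on $\alpha_r(\cC)$ is Lemma \ref{lem:obstruction}.
\end{proof}

\begin{remark}
The residuals have size $\mathcal{O}(\sqrt R)$ in the type $2$ norm, and the dimension is divided by about $R$. At $q=2$ these two effects cancel, as Theorem \ref{th:upper} requires. For $q<2$, the interpolated norm gives a positive weight to the small quantity $\|\pi b_v\|_\infty$, and this is the source of the gain. We have not optimized the parameters of the code or the number of slices.
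\end{remark}

\section{Strong Convexity from Rademacher Type}\label{sec:upper}
We now show that type always provides some curvature. This locates the barrier crossed by Theorem \ref{th:main}.

\begin{theorem}[Strong Convexity from Type]\label{th:upper}
Let $q\in]1,2]$ and let $\cC\subset\R^m$ be a ball with $T=T_q(\cC)$. There are $\Delta\in[1,c\,(T^2m)^{p/(p+2)}]$ and an even convex function $\Psi:\cC\to[0,\Delta]$ such that
\begin{equation}\label{eq:midpoint}
\Psi\Big(\frac{x+y}2\Big)\leq\frac{\Psi(x)+\Psi(y)}2-\frac{\|x-y\|_{\cC}^2}{16}\qquad\text{for all }x,y\in\cC.
\end{equation}
Moreover, $\alpha_2(\cC)\geq1/(768\Delta)$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:upper}]
After a linear change of variables, $B_2$ is the ellipsoid of least volume containing $\cC^\circ$. By John's theorem, there is a random vector $U\in\cC^\circ$ with $\E\,UU^\top=I_m/m$. Set $k=\lceil(T^2m)^{p/(p+2)}\rceil$ and $\delta=Tk^{-1/p}$, so that $m\delta^2\leq k$. Write $\mathcal{N}(A,B)$ for the least number of translates of $B$ covering $A$.

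\emph{Covering.} Let $U_1,\dots,U_k$ be independent copies of $U$. For $x\in B_2$, round each $\sqrt m\langle x;U_i\rangle$ to one of its two neighboring integers $a_i$, independently and without bias. Then $\E\,a_iU_i=x/\sqrt m$, $\E|a_i|\leq1$ and $\E\,a_i^2\leq5/4$. Symmetrization and the type inequality give
\[
\E\Big\|\frac1k\sum_ia_iU_i-\frac x{\sqrt m}\Big\|_{\cC^\circ}\leq\frac{2T}k\big(k\,\E|a_1|^q\big)^{1/q}\leq3\delta .
\]
With probability at least $1/2$, this error is at most $12\delta$ and $\sum_i|a_i|\leq4k$.

Consider a finite subset of $B_2$ whose mutual $\|\cdot\|_{\cC^\circ}$-distances exceed $24\delta\sqrt m$. For some realization of $(U_i)$, at least half of its points admit an integer vector $(a_i)$ with the two properties above. Distinct points need distinct vectors, and there are at most $2^k\binom{5k}k\leq2^{6k}$ of these. Hence $\mathcal{N}(B_2,24\delta\sqrt m\,\cC^\circ)\leq2^{6k+1}$.

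The duality theorem of \cite{AMSz04} states that $\mathcal{N}(A,B_2)\leq\mathcal{N}(B_2,c_1A^\circ)^{c_2}$ for every ball $A$, with absolute constants $c_1,c_2>0$. It follows that $\cC$ is covered by $e^{ck}$ Euclidean balls of radius $c\sqrt k$. Doubling their number, we may assume that the set of centers is symmetric.

\emph{The function.} Let $\nu$ be the uniform mixture of the Gaussian laws with identity covariance around these centers. With $\KL$ the relative entropy, define
\[
\Psi(x)\triangleq\inf\Big\{\KL(P\|\nu)~:~\int z\,dP(z)=x,\quad\int\langle z;d\rangle^2dP(z)\leq2\ \text{ for all }d\in\cC^\circ\Big\},
\]
the infimum being over probability measures on $\R^m$. This function is even, convex and nonnegative. For $x\in\cC$, the Gaussian law with mean $x$ and identity covariance is admissible, because $\cC^\circ\subset B_2$. Comparing it with the nearest component of $\nu$ gives $\Psi(x)\leq\Delta$, with $\Delta=ck\geq1$.

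Let $P_+$ and $P_-$ be admissible for $x$ and $y$, with finite relative entropies. Their average $P$ is admissible for $(x+y)/2$. Write $dP_\pm=(1\pm f)\,dP$. Since $(1+f)\log(1+f)+(1-f)\log(1-f)\geq f^2$,
\[
\frac{\KL(P_+\|\nu)+\KL(P_-\|\nu)}2-\KL(P\|\nu)=\frac{\KL(P_+\|P)+\KL(P_-\|P)}2\geq\frac12\int f^2dP .
\]
For $d\in\cC^\circ$, the Cauchy--Schwarz inequality gives $\langle x-y;d\rangle^2=4(\int\langle z;d\rangle f\,dP)^2\leq8\int f^2dP$. This proves \eqref{eq:midpoint}.

\emph{The body.} Let $\Phi(x)=\|x\|_{\cC}+(\Psi(x)-\Psi(0))/\Delta$. As $\Psi$ is even and convex, $\|x\|_{\cC}\leq\Phi(x)\leq2\|x\|_{\cC}$ on $\cC$. So $\cC'=\{\Phi\leq1/2\}$ lies between $\cC/4$ and $\cC/2$. It is a ball, since $\Phi$ is continuous in the interior of $\cC$.

Let $x,y\in\cC'$, $z=(x+y)/2$ and $t=\|x-y\|_{\cC}^2/(32\Delta)\leq1/32$. By \eqref{eq:midpoint}, $\Phi(z)\leq1/2-2t$. Since $2z\in\cC$,
\[
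\Phi((1+t)z)\leq(1-t)\Phi(z)+t\,\Phi(2z)\leq1/2 .
\]
Therefore $\|z\|_{\cC'}\leq1/(1+t)\leq1-2t/3\leq1-\|x-y\|_{\cC'}^2/(768\Delta)$. The ball $4\cC'$ has the same constant and lies between $\cC$ and $2\cC$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{The Critical Exponent of Uniform Convexity}
Uniform convexity of power $p$ implies type $q$ for the dual norm, with dimension-free constants \cite[Section 6.2]{KdP21}. The loss in the converse direction is measured by
\[
\beta^*(q)\triangleq\sup_{T\geq1}\;\limsup_{m\to\infty}\;\sup\Big\{\frac{\log(1/\alpha_p(\cC))}{\log m}~:~\cC\subset\R^m\text{ a ball},\ T_q(\cC)\leq T\Big\}.
\]

\begin{corollary}[Critical Exponent]\label{cor:exponent}
For every $q\in]1,2]$,
\[
\frac12+\frac{2-q}{64}\leq\frac{16}{30+q}\leq\beta^*(q)\leq\frac q{3q-2}\leq\frac12+\frac{2-q}2 .
\]
In particular, $\beta^*(q)=1/2$ if and only if $q=2$.
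\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:exponent}]
The lower bound is Theorem \ref{th:main}. A ball has diameter $2$ in its own gauge, so $\alpha_p\geq2^{2-p}\alpha_2$. The upper bound then follows from Theorem \ref{th:upper} and the identity $p/(p+2)=q/(3q-2)$.
\end{proof}

\subsection{Statistical and Online Learning}
Consider the linear predictors $d\mapsto\langle x;d\rangle$ with $x\in\cC$, on data in $\cC^\circ$. Generalization from $N$ independent samples is controlled by the worst-case Rademacher constant
\[
\mathrm{Rad}_N(\cC)\triangleq\sup_{d_1,\dots,d_N\in\cC^\circ}\E\sup_{x\in\cC}\frac1N\sum_{i=1}^N\epsilon_i\langle x;d_i\rangle .
\]
In online linear optimization, the learner plays $x_i\in\cC$, then observes $d_i\in\cC^\circ$ and pays $\langle x_i;d_i\rangle$. Let $\mathrm{Reg}_N(\cC)$ be the minimax expected regret against the best fixed point of $\cC$, divided by the number $N$ of rounds.

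\begin{corollary}[Generalization and Regret]\label{cor:learning}
Let $q\in]1,2]$.
\begin{enumerate}[label=(\alph*)]
\item Every ball $\cC\subset\R^m$ satisfies $\mathrm{Reg}_N(\cC)\leq c\sqrt{(T_q(\cC)^2m)^{p/(p+2)}/N}$.\label{itm:regret_upper}
\item Let $0<\beta<16/(30+q)$ and let $m$ be sufficiently large. The ball of Theorem \ref{th:main} satisfies, for all $N\geq1$,
\[
\mathrm{Rad}_N(\cC)\leq\frac{T(q,\beta)}{N^{1/p}}\qquad\text{and}\qquad\mathrm{Reg}_N(\cC)\geq\frac1{40}\min\Big\{1,\sqrt{\frac{m^\beta}N}\Big\}.
\]
\label{itm:regret_lower}
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:learning}]
\ref{itm:regret_upper} By Theorem \ref{th:upper}, $x\mapsto\Psi(x/2)$ is continuous on $\cC$, takes values in $[0,\Delta]$, and is strongly convex for $\|\cdot\|_{\cC}$ with an absolute constant. With this regularizer, Follow-the-Regularized-Leader has regret at most $c\sqrt{\Delta N}$ \cite[Theorem 2.11]{Sha12}.

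\ref{itm:regret_lower} The first bound is the type inequality combined with Jensen's inequality. For the second, let $n\geq m^\beta$ be the depth of the tree, and set $n'=\min\{n,N\}$ and $k=\lfloor N/n'\rfloor$. The adversary walks down $n'$ levels. At a node $v$, it plays $-\epsilon_id_v$ for $k$ rounds, with fresh random signs. It then moves to the child given by the sign of their sum, breaking ties arbitrarily. It plays $0$ in the remaining rounds. Every learner has expected loss zero. Let $\omega$ be a leaf below the final node. Khintchine's inequality $\E|\sum_{i\leq k}\epsilon_i|\geq\sqrt{k/2}$ shows that $x_\omega$ has expected loss at most $-\frac{n'}{20}\sqrt{k/2}\leq-\sqrt{n'N}/40$.
\end{proof}

Thus, when the dual norm has a bounded type $2$ constant, $\mathcal{O}(\sqrt m)$ rounds always suffice to bring the average regret below any fixed level. For each $q<2$, there are balls on which a number of independent samples not depending on $m$ still gives any fixed accuracy, while the average regret stays above $1/40$ for $m^{1/2+(2-q)/64}$ rounds.

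\end{document}
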